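# A SHORT PROOF OF THE CHARACTERIZATION OF CONDITIONALLY EXTERNALLY BAYESIAN POOLING OPERATORS

Claude

*Autonomous unpublished manuscript*

We consider a group whose members share a chain graph and pool their strictly positive conditional densities one chain element at a time. Faria and Smith, extending a theorem of Genest, McConway and Schervish, showed that a conditionally externally Bayesian pool obeying a jointly measurable likelihood principle is a modified logarithmic pool, provided that the range of the chain element splits into four nonnegligible sets. We give a short, self-contained proof which covers atomic, nonatomic and mixed spaces by one argument. It uses only two-valued likelihoods and needs only three nonnegligible sets, a number that cannot be lowered. We also prove briefly their result that, for a decomposable graph and a cutting likelihood, logarithmic pooling with weights depending only on the parents commutes with backward sequential updating.

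*AMS subject classifications.* Primary 62C10; secondary 39B22, 62H99.

*Key words and phrases.* External Bayesianity, logarithmic opinion pools, chain graphs, Cauchy's equation.

## 1. Introduction.

A group that must report one probability distribution can pool its members' opinions either before or after it sees new data. Madansky (1964) called the group *externally Bayesian* (EB) if the two orders give the same answer. Weighted geometric means of densities have this property, and the axiomatic approach to pooling asks when they are the only rules that do.

Genest (1984) obtained such a characterization for pools whose value at a point depends, up to normalization, only on the members' densities there. Genest, McConway and Schervish (1986) allowed dependence on the point as well. They arrived at the *modified logarithmic opinion pool* (modified LogOp) on every *quaternary* space, that is, every space with a partition into four nonnegligible sets. Faria and Smith (1997) carried the result over to the conditional densities of a chain graph, where the weights may vary with the parents of each element. This characterization of *conditionally externally Bayesian* (CEB) pools is their Theorem 4.2, and it is our main subject.

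The proof in their Appendix A treats nonatomic, purely atomic and mixed spaces separately. It rests on extensions of two lemmas of Genest, McConway and Schervish, for which the reader is sent to a technical report and a thesis. A further construction on four sets then reconciles the atomic and nonatomic parts.

We have not found a simplification of this general argument in later work. The survey of Koliander, El-Laham, Djurić and Hlawatsch (2022) states the unconditional theorem for continuous variables and cites the existing proof. Other routes to geometric pooling start from different axioms. Russell, Hawthorne and Buchak (2015) and Dietrich (2019) work with opinions that can be conditioned on events, which takes one outside the class of positive densities. Feys (2026) works on a finite simplex, and assumes continuity and that each pooled ratio depends only on the corresponding individual ratios.

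Here we replace the case analysis by one lemma. It says that dividing the members' densities by constants changes the unnormalized pool by a factor which depends on those constants alone. The lemma follows from updating by a two-valued likelihood, and the logarithmic form then follows from Cauchy's equation and Fubini's theorem. The argument needs only three nonnegligible sets, so it also covers variables with exactly three values.

Several ingredients are inherited. The reduction to a functional equation, and the use of auxiliary densities and step likelihoods with prescribed normalizing constants, come from Genest (1984), Genest, McConway and Schervish (1986) and Faria and Smith (1997). So does the idea of restricting the parameters of the pool by exhibiting divergent integrals. Our contribution is the construction in Lemma A.1 and the uniform proof it permits.

Section 2 recalls external Bayesianity, and Section 3 fixes the graphical setting. The characterization is stated in Section 4. Section 5 treats the companion result on sequential updating, and Section 6 compares the arguments. The proofs of the two theorems are in the Appendices. Theorems 4.2 and 5.1 and Corollary 4.3 are numbered like their counterparts in Faria and Smith (1997).

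## 2. EB operators and the modified LogOp.

For a measure space $(\Omega,\mu)$, write $\Delta$ for the set of measurable $f:\Omega\to(0,\infty)$ with $\int f\,d\mu=1$. Functions that agree almost everywhere (a.e.) are identified. We assume that $\Delta$ is not empty, so that $\mu$ is $\sigma$-finite. A measurable set is *nonnegligible* if it has positive measure.

A *profile* is a vector $f=(f_1,\dots,f_m)\in\Delta^m$, and a *pooling operator* is a map $T:\Delta^m\to\Delta$. Products and quotients of vectors are taken coordinatewise, and $y^w=\prod_{i=1}^m y_i^{w_i}$.

The operator $T$ is EB for a likelihood $l:\Omega\to(0,\infty)$ if

$$
T(lf/t)=\frac{l\,T(f)}{\int l\,T(f)\,d\mu}\quad\text{a.e.},\qquad\text{where } t_i=\int lf_i\,d\mu, \tag{1}
$$

for each profile $f$ for which all the $t_i$ are finite. It obeys the *likelihood principle* if, for every profile,

$$
T(f)(x)=\frac{P(x,f(x))}{\int P(\cdot,f)\,d\mu}\quad\text{a.e.} \tag{2}
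$$

Here $P:\Omega\times(0,\infty)^m\to(0,\infty)$ is a fixed *jointly measurable* function, meaning that it is measurable for the completed product of $\mu$ and Lebesgue measure. It is part of (2) that the denominator exists and is finite. No continuity is assumed.

A *modified LogOp* is a pooling operator of the form

$$
T(f)=\frac{p\,f^w}{\int p\,f^w\,d\mu},\qquad \sum_{i=1}^m w_i=1, \tag{3}
$$

with $p$ a positive function on $\Omega$. It is called a LogOp when $p=1$. Any such operator is EB for every likelihood, because

$$
p\,(lf/t)^w=t^{-w}\,l\,p\,f^w. \tag{4}
$$

The difficulty lies in the converse.

## 3. Partially complete chain graphs and cutting likelihoods.

We use the setting of Faria and Smith (1997). The variables are grouped into vectors $X_1,\dots,X_n$, the *chain elements*. Each $X_j$ has a set $\pi(j)\subseteq\{1,\dots,j-1\}$ of parent indices. We write $x^k=(x_1,\dots,x_k)$, and $x_{\pi(j)}$ for the values of the parents of $X_j$.

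**Definition 3.1.** The associated *partially complete chain graph* (PCG) has an undirected edge between any two components of the same element, and an arrow from each component of $X_r$ to each component of $X_j$ when $r\in\pi(j)$. It is *decomposable* if $r\in\pi(j)$ whenever $r<j$ and both belong to some $\pi(k)$.

Member $i$ has joint density $\prod_j f_{ij}(x_j\mid x_{\pi(j)})$. Each factor lies in the class $\Delta_j$ of positive densities on the range $(\Omega_j,\mu_j)$ of $X_j$. This measure space may depend on the value of the parents, although our notation will not show it.

**Definition 3.2.** The likelihood of data $z=(z_1,\dots,z_n)$ is *cutting* if it has the form

$$
L(x)=\prod_{j=1}^n g_j(z_j\mid x_j,x_{\pi(j)},z_1,\dots,z_{j-1}), \tag{5}
$$

where the $g_j$ are conditional sampling densities. We call $g_j$ its $j$th *component*. As in Section 2, likelihoods are taken to be positive.

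Fix a value of the parents of $X_j$, a measurable set $C\subseteq\Omega_j$ and $s>0$. Then

$$
l=1+s\mathbf 1_C
$$

is proportional to a $j$th component. Indeed, let $Z_j$ be a binary trial with success probability $l(x_j)/(2+s)$, let the other observations be constant, and observe a success. The characterization will use no other likelihoods.

## 4. Characterization of CEB pooling operators.

The group chooses an operator $T_j:\Delta_j^m\to\Delta_j$ for each element $X_j$ and each value $a$ of its parents.

**Definition 4.1.** The operator $T_j$ is *CEB* if, at each $a$, it satisfies (1) whenever $l$ is the $j$th component of a cutting likelihood, regarded as a function of $x_j$.

The conditional form of the likelihood principle is (2) imposed at each $a$, with a function $P_j$ that may depend on $a$.

**Theorem 4.2 (Conditional modified LogOp).** *Fix $j$ and a parent value $a$, and suppose that $(\Omega_j,\mu_j)$ has a partition into three nonnegligible sets. Let $T_j$ be CEB and obey the likelihood principle with a jointly measurable $P_j$. Then there are real numbers $w_{1j}(a),\dots,w_{mj}(a)$ and a positive measurable function $p_j(\cdot\mid a)$ such that, for every profile,*

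$$
T_j(f_{1j},\dots,f_{mj})(x_j\mid a)=
\frac{p_j(x_j\mid a)\prod_{i=1}^m f_{ij}(x_j\mid a)^{w_{ij}(a)}}
{\int p_j(\cdot\mid a)\prod_{i=1}^m f_{ij}(\cdot\mid a)^{w_{ij}(a)}\,d\mu_j}
\quad\text{a.e.} \tag{6}
$$

*Moreover:*

(i) *$\sum_{i=1}^m w_{ij}(a)=1$;*

(ii) *$p_j(\cdot\mid a)$ is essentially bounded;*

(iii) *the weights are nonnegative if $\Omega_j$ has a countably infinite partition into nonnegligible sets.*

*These conclusions hold even if (1) is assumed only for the likelihoods $1+s\mathbf 1_C$, where $s>0$ and $C$ is one of the three sets.*

The proof is in Appendix A. Merging two cells of a quaternary partition gives a partition into three, so the statement contains Theorem 4.2 of Faria and Smith (1997). For a graph with one element it gives the unconditional characterization.

**Corollary 4.3 (Conditional LogOp).** *Under the hypotheses of Theorem 4.2, suppose also that $T_j(q,\dots,q)=q$ for all $q\in\Delta_j$. Then (6) holds with $p_j=1$.*

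**Proof.** By (6) and (i), $T_j(q,\dots,q)$ is proportional to $p_jq$. Hence $p_j(\cdot\mid a)$ is a.e. constant and cancels. $\square$

Two sets are not enough. Take $m=2$ and counting measure on $\{0,1\}$, and let the pooled odds be $(o_1+o_2)/2$, where $o_i=f_i(1)/f_i(0)$. Since $f_i(1)$ determines $o_i$, the rule satisfies (2) with $P(0,\cdot)=1$. It is EB because a likelihood multiplies all odds by the same number. It is not of the form (3), whose odds are a constant multiple of $o_1^{w_1}o_2^{w_2}$.

## 5. Backward updating of CEB poolings.

Now suppose that every $T_k$ is a pooling operator of the form (6), with weights that sum to 1 and depend only on $x_{\pi(k)}$. Everything is assumed to depend measurably on the conditioning variables, and null sets are ignored. Write

$$
f_k^*=T_k(f_{1k},\dots,f_{mk})
$$

for the pooled prior of $X_k$ given its parents.

Data with likelihood $L$ are absorbed in the order $k=n,\dots,1$. At stage $k$ the group holds an agreed likelihood $L_k(x^k)$, starting from $L_n=L$. For fixed $x^{k-1}$, a density $g$ of $X_k$ is updated to

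$$
U_kg=\frac{L_k\,g}{\int L_k\,g\,d\mu_k}.
$$

Updating before pooling and pooling before updating give, respectively,

$$
\tilde f_k=T_k(U_kf_{1k},\dots,U_kf_{mk})\qquad\text{and}\qquad \bar f_k=U_kf_k^*.
$$

In both cases the likelihood passed to the next stage is the group's density of the data given $x^{k-1}$, namely

$$
L_{k-1}(x^{k-1})=\int L_k(x^k)\,f_k^*(x_k\mid x_{\pi(k)})\,d\mu_k(x_k). \tag{7}
$$

This is the scheme of Faria and Smith (1997). All members use the agreed $L_{k-1}$, and not their own predictive densities.

**Theorem 5.1.** *In this scheme, assume that the members' updates exist at each stage, that is, $\int L_kf_{ik}\,d\mu_k<\infty$ (as is automatic for bounded $L$). Then $\tilde f_k=\bar f_k$ for all $k$, and*

$$
\prod_{k=1}^n\tilde f_k=\prod_{k=1}^n\bar f_k=\frac{L}{L_0}\prod_{k=1}^n f_k^*, \tag{8}
$$

*which is the posterior of the pooled joint prior. If the PCG is decomposable and $L$ is cutting, then $\tilde f_k$ depends on $x^{k-1}$ only through $x_{\pi(k)}$. The common posterior therefore factorizes over the same PCG.*

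The proof is in Appendix B.

## 6. Discussion.

Three features account for the brevity of the proof of Theorem 4.2.

1. *One set does two jobs.* In the four-set construction of Faria and Smith (1997), Appendix A.2, two sets carry the values being compared and two more adjust the normalizing constants. With the likelihood $1+s\mathbf 1_C$, all $m$ constants are fixed by the masses placed on $C$. The set $C$ can therefore also serve as the common reference for different profiles.

2. *Small masses replace small sets.* The mass needed on $C$ tends to zero as $s$ grows, whatever the measure of $C$. No set has to be subdivided, and so atoms play no part.

3. *There is only one functional equation.* Its unknown is a single function for the whole space. No weights obtained on different atoms, or on atomic and nonatomic parts, have to be matched afterwards.

Theorem 5.1 is much easier. Its commutation statement is (4) followed by a telescoping product. Decomposability and the cutting property are needed only to preserve the graph, by the usual elimination argument [Lauritzen and Spiegelhalter (1988)], which Faria and Smith also use.

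## APPENDIX A

**Proof of Theorem 4.2.** Since $j$ and $a$ stay fixed, we drop them and use the notation of Section 2. By Section 3, (1) holds for the likelihoods $1+s\mathbf 1_C$. Fix $q\in\Delta$ and, for a nonnegligible set $E$, put

$$
q_E=\frac{q\,\mathbf 1_E}{\int_E q\,d\mu}.
$$

We use two standard results: the Fubini–Tonelli theorem for completed products of $\sigma$-finite measures [Rudin (1987), Chapter 8], and the linearity of Lebesgue measurable additive functions $\mathbb R^m\to\mathbb R$ [Kuczma (2009), Section 9.4].

### A.1. The scaling lemma.

Let $S$ be the set of measurable $f:\Omega\to(0,\infty)^m$ with $\int f_i\,d\mu\le1$ for all $i$.

**Lemma A.1.** *For each $t\in(1,\infty)^m$ there is a number $c(t)>0$ such that, for every $f\in S$,*

$$
P(x,f(x))=c(t)\,P(x,f(x)/t)\quad\text{a.e.} \tag{9}
$$

**Proof.** Fix $t$ and put $R_f(x)=P(x,f(x))/P(x,f(x)/t)$. Name the three sets $A,B,C$ in any order. Given $f\in S$ and $s>0$, define

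$$
h_i=f_i\mathbf 1_A+b_i\,q_B+\frac{t_i-1}{s}\,q_C,
\qquad
b_i=1-\int_A f_i\,d\mu-\frac{t_i-1}{s}.
$$

Since $\int_A f_i\,d\mu<1$, the $b_i$ are positive for all large $s$, and then $h\in\Delta^m$. The likelihood $l=1+s\mathbf 1_C$ gives $\int lh_i\,d\mu=t_i$. So (1) and (2) yield a constant $K>0$ with

$$
\frac{l(x)\,P(x,h(x))}{P(x,l(x)h(x)/t)}=K\quad\text{a.e. on }\Omega. \tag{10}
$$

On $C$ the left side of (10) does not involve $f$, so $K$ does not depend on $f$. On $A$ the left side is $R_f$. Any two members of $S$ can be handled with the same $s$. Hence there is one constant $c_A$ such that $R_f=c_A$ a.e. on $A$ for every $f\in S$. Permuting the three sets gives constants $c_B$ and $c_C$ in the same way.

Finally, the left side of (10) equals $R_h$ on $A\cup B$, and $h\in S$. Thus $c_A=K=c_B$. By symmetry $c_A=c_C$, and this common value is $c(t)$. $\square$

### A.2. The logarithmic form.

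We first identify $c$. If $f\in S$, then $f/t\in S$, so two applications of (9) give

$$
c(tt')=c(t)\,c(t'),\qquad t,t'\in(1,\infty)^m.
$$

For any profile $f$, the function $(x,t)\mapsto P(x,f(x)/t)$ is jointly measurable. Indeed, the map $(x,t)\mapsto(x,f(x)/t)$ is measurable, and it is a diffeomorphism in $t$ for each $x$, so by Tonelli's theorem it pulls null sets back to null sets. It follows that

$$
c(t)=\int\frac{P(x,f(x))}{P(x,f(x)/t)}\,q(x)\,d\mu(x)
$$

is Lebesgue measurable.

Thus $\varphi(u)=\log c(e^{u_1},\dots,e^{u_m})$ is additive and measurable on $(0,\infty)^m$. The rule $u-v\mapsto\varphi(u)-\varphi(v)$ is well defined by additivity, and extends $\varphi$ additively to $\mathbb R^m$. The extension is measurable on each translate of $(0,\infty)^m$, hence measurable, hence linear. Therefore

$$
c(t)=t^w\qquad\text{for some } w\in\mathbb R^m.
$$

Put $Q(x,y)=P(x,y)/y^w$ and let $f$ be any profile. Equation (9) now says that, for each $t\in(1,\infty)^m$,

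$$
Q(x,f(x)/t)=Q(x,f(x))\quad\text{for a.e. }x.
$$

By Fubini's theorem, for a.e. $x$ this holds for almost every $t$. In other words, for a.e. $x$,

$$
Q(x,y)=Q(x,f(x))\quad\text{for almost every } y\in\prod_{i=1}^m\,(0,f_i(x)). \tag{11}
$$

Apply (11) both to $f$ and to $\mathbf q=(q,\dots,q)$. The two boxes overlap in a set of positive Lebesgue measure, so $Q(x,f(x))=Q(x,\mathbf q(x))$ a.e. With $p(x)=Q(x,\mathbf q(x))$, which does not depend on $f$, we obtain

$$
P(x,f(x))=p(x)\,f(x)^w\quad\text{a.e.}
$$

By (2), this proves (6). It also shows that

$$
\int p\,f^w\,d\mu<\infty\qquad\text{for every } f\in\Delta^m. \tag{12}
$$

### A.3. The restrictions on $w$ and $p$.

(i) Put $\sigma=\sum_i w_i$, and apply (1) to $\mathbf q$ with $l=1+\mathbf 1_C$. By (6), $p\,(lq)^\sigma$ is proportional to $l\,p\,q^\sigma$. So $l^{\sigma-1}$ is a.e. constant, and $\sigma=1$.

(ii) If $p$ is not essentially bounded, all the sets $E_k=\{p>2^k\}$ are nonnegligible. The density

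$$
g=\tfrac12q+\sum_{k\ge1}2^{-k-1}q_{E_k}\in\Delta
$$

then has $\int pg\,d\mu=\infty$. By (i), this contradicts (12) for the profile $(g,\dots,g)$.

(iii) Let $E_1,E_2,\dots$ be a partition into nonnegligible sets and suppose, say, that $w_1<0$. Choose $\varepsilon_k\in(0,1)$ so small that $\varepsilon_k^{w_1}\int_{E_k}pq\,d\mu\ge1$. Let $f_1=\kappa\,q\sum_k\varepsilon_k\mathbf 1_{E_k}$, with $\kappa$ the normalizing constant, and let $f_i=q$ for $i>1$. Then, by (i),

$$
\int p\,f^w\,d\mu=\kappa^{w_1}\sum_k\varepsilon_k^{w_1}\int_{E_k}pq\,d\mu=\infty,
$$

again contradicting (12). $\square$

## APPENDIX B

**Proof of Theorem 5.1.** At stage $k$, fix $x^{k-1}$. The weights of $T_k$ are then constants that sum to 1, so (4) with $l=L_k$ shows that the density $\tilde f_k$ is proportional to $L_kf_k^*$. Hence the integral in (7) is finite and positive, and

$$
\tilde f_k=\frac{L_k\,f_k^*}{L_{k-1}}=\bar f_k. \tag{13}
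$$

In particular, $1/L_{k-1}=\int(\tilde f_k/L_k)\,d\mu_k$, so a group that updates first can recover (7) without pooling its priors. The product of (13) over $k$ telescopes to (8).

Now let the PCG be decomposable and $L$ cutting. We show by downward induction that $L_k$ can be written as

$$
L_k=\prod_{j\le k}\psi_j(x_j,x_{\pi(j)})
$$

for some positive functions $\psi_j$, which may change with $k$. For $k=n$ this is (5). Suppose that it holds for $k$. Only $\psi_k$ involves $x_k$, so

$$
\tilde f_k=\frac{\psi_kf_k^*}{M_k},\qquad L_{k-1}=M_k\prod_{j<k}\psi_j,\qquad\text{where } M_k=\int\psi_kf_k^*\,d\mu_k.
$$

The function $M_k$ depends only on $x_{\pi(k)}$, and so $\tilde f_k$ depends only on $x_k$ and $x_{\pi(k)}$, as asserted.

If $k>1$, let $r$ be the largest index in $\pi(k)$, or $r=1$ if $\pi(k)$ is empty. Decomposability gives $\pi(k)\subseteq\{r\}\cup\pi(r)$. We may therefore absorb $M_k$ into $\psi_r$, which completes the induction. $\square$
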